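# How Much of the Middle Can Be Lost: Sharp Limits of Shuffling and Aggregating in Listwise Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation self-consistency counters positional bias in a language model by ranking many shuffles of a list and returning the Kemeny aggregate. Its guarantee assumes that the mishandled items land at random. We ask what can be recovered when an unknown fraction $\varepsilon$ of the $n$ prompt slots is lost and the items in them land anywhere. Kemeny's rule is exact below $\varepsilon=1-1/\sqrt2\approx0.293$ and can be made asymptotically uncorrelated with the truth just above it. A different aggregator keeps every rank within a constant of the truth for all $\varepsilon<1/2$, and we determine the optimal constant exactly. Exact recovery beyond $0.293$ requires using the prompts. With independent shuffles it takes $\Theta(n^{1-1/\kappa}\log^{1/\kappa}n)$ calls, where the integer $\kappa(\varepsilon)$ starts at $3$ and grows without bound. Pinning half of the items between calls lowers this cost to the optimal $\Theta(\log n)$ for every $\varepsilon<1/2$. Once half of the slots are lost, no method works.

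## 1 Introduction

Large language models (LLMs) read some parts of a prompt much better than others (Liu et al., 2024). Suppose that a model loses the two bracketed slots of this prompt:

> *Sort in increasing order: 4, 2, [5, 1], 6, 3.*

It orders the other four numbers correctly, but sends a lost large number (4–6) to the front and a lost small one (1–3) to the back, answering $(5,2,3,4,6,1)$.

Permutation self-consistency (PSC; Tang et al., 2024) is designed to cancel positional errors. It shuffles the list repeatedly and returns the ranking closest to all the outputs. Here, however, a given small number and a given large one are both read in only 40% of the shuffles, so PSC converges to $(4,5,6,1,2,3)$. The consistency theorem of Tang et al. does not apply, because it takes the items outside a correctly ordered *concordant subset* to be uniformly random.

In this paper, we keep the concordant subset and assume nothing about the other items. We then ask how much of the prompt can be lost, and which part of PSC sets the limit. PSC makes three choices: it aggregates by Kemeny's rule, it discards the prompts before aggregating, and it draws the shuffles independently. Each has a separate cost, shown in Table 1.

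| Shuffles | Aggregator | $\varepsilon<1-1/\sqrt2$ | $1-1/\sqrt2<\varepsilon<1/2$ |
|---|---|---|---|
| Independent | Kemeny | exact | rank error $\Theta(n)$ |
| Independent | best without prompts | exact | rank error exactly $r(\varepsilon)$ |
| Independent | best with prompts | exact | exact in $\Theta(n^{1-1/\kappa}\log^{1/\kappa}n)$ calls |
| Pinned | batch majority | exact | exact in $\Theta(\log n)$ calls |

*Table 1: Worst-case behavior for large $n$, away from the jumps of the step functions $r$ and $\kappa$. All entries in the third column use $O(\log n)$ calls.*

We make three contributions: **(1)** we locate the breakdown of Kemeny's rule and give a polynomial-time aggregator, for fixed $\varepsilon$, with exactly minimax rank error; **(2)** we determine, up to constants, the number of independent shuffles needed for exact recovery; and **(3)** we show that a small change to the shuffling reduces this number exponentially.

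## 2 Our Approach

### 2.1 Preliminaries

**Notation.** There are $n$ items, and item $x$ has true rank $\sigma(x)$. A *prompt* assigns the items bijectively to $n$ slots. All $m$ prompts are chosen before any output is seen. A *Kemeny ranking* minimizes the total number of pairwise disagreements with the outputs (Kemeny, 1959). The *displacement* of rank estimates $s$ is $\max_x|s(x)-\sigma(x)|$. An aggregator is *prompt-blind* if it sees only the output rankings of the items.

**Lost slots.** A fixed, unknown set of $\ell$ slots is *lost*. The other slots, and the items placed in them, are *read*. We allow any set, since Tang et al. find that the affected positions vary with the model and dataset.

A *ranker* must list the read items of each call in their true relative order. Its outputs are otherwise arbitrary and may depend on all the prompts. It is *memoryless* if the outputs are drawn independently, each from a law that depends on no other prompt. A ranker with fewer than $\ell$ lost slots also satisfies this definition.

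**Asymptotics.** In asymptotic statements, $\varepsilon\in(0,1/2)$ is fixed, $\ell=\lfloor\varepsilon n\rfloor$, and constants may depend on $\varepsilon$. Put $\alpha=1-\varepsilon$ and $\delta=1/2-\varepsilon$.

Let $e_j$ be the error probability of a majority vote among $j$ independent voters who each err with probability $\varepsilon$, with ties broken fairly. Define
$$r(\varepsilon):=\min\{j\ge0:\ \alpha(1-e_{2j+1})>1/2\}.\tag{1}$$
This function steps from $j$ to $j+1$ at a threshold $\varepsilon_j$. The first thresholds are $\varepsilon_0=1-1/\sqrt2$, $\varepsilon_1\approx0.330$, and $\varepsilon_2\approx0.348$.

### 2.2 Panels and Pinned Shuffles

Why does Kemeny's rule fail before half of the prompt is lost? A pairwise comparison is safe only if both slots are read, which has probability about $\alpha^2$. Our two methods compare one slot against a majority of $2r+1$ others. By (1), this is safe more than half of the time.

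**Panels.** A *panel* for $x$ is a set of $2r+1$ other items. An output puts the panel before $x$ if it puts most of its members before $x$. The panel is *early* if more than half of the outputs do so, and *late* otherwise.

Given a group $U$ of items other than $x$, call $A\subseteq U$ *plausible* if all panels inside $A$ are early and all panels inside $U\setminus A$ are late. We estimate the number of predecessors of $x$ in $U$ by the midpoint of the smallest and largest plausible sizes, rounded down. Appendix A.2 combines these estimates using only groups of size at most $\max(1,12r)$.

**Pinned shuffles.** The calls come in independent batches of $2r+1$. For each batch, we draw a uniform prompt and pin each item to its slot independently with probability $1/2$. Each call of the batch then shuffles the unpinned items uniformly among the remaining slots.

If exactly one of $x,y$ is pinned, the batch votes for the order of $x,y$ found in most of its outputs. Otherwise it abstains. We order each pair by the majority of the batch votes.

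### 2.3 Theoretical Guarantees

The shuffles are independent and uniform until Proposition 2.5. We begin with PSC itself.

**Proposition 2.1.** *Let $m\ge C\log n$ with $C$ sufficiently large.*

*(a) If $\varepsilon<\varepsilon_0$, the Kemeny ranking is $\sigma$ with probability $1-o(1)$.*

*(b) If $b\ge2$ is an integer with $(b-1)\delta<\alpha\varepsilon$, some memoryless ranker makes its Kendall correlation with $\sigma$ equal to $2/b-1+o(1)$, with probability $1-o(1)$.*

Part (a) is the usual pairwise argument. In part (b), $b=2$ is allowed as soon as $\varepsilon>\varepsilon_0$, and the correlation can approach $-1$ as $\varepsilon\to1/2$.

The next result is exact at every list length. Suppose $2\ell\le n-2$. Let $p_j$ be the probability that a uniform prompt reads a given item and at least $j+1$ of $2j+1$ given others. Let $r_{n,\ell}$ be the least $j$ with $p_j>1/2$. It is at most $\ell$, because $p_\ell=1-\ell/n$. Away from the thresholds, it equals $r(\varepsilon)$ for large $n$.

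**Proposition 2.2.** *The minimax displacement of prompt-blind aggregation is $r=r_{n,\ell}$, in the following sense.*

*(a) If $m\ge(2r+3)\ln n/\bigl(2(p_r-\frac12)^2\bigr)$, the panel aggregator has displacement at most $r$ with probability at least $1-1/n$. It runs in time $2^{O(r+1)}mn^2$.*

*(b) For every $m$, every lost set of size $\ell$, and every prompt-blind aggregator, some $\sigma$ and some memoryless ranker force displacement at least $r$ with probability at least $1/2$.*

*Proof sketch.* The true predecessor set is plausible, and two plausible sets cannot differ in size by more than $2r$. Conversely, a coupling of the lost items hides a move of $2r$ places. ∎

Sorting the estimates gives a permutation with displacement at most $2r$, and hence Kendall correlation $1-O(r/n)$.

An aggregator that keeps the prompts can notice when a pair of items revisits a slot. The revisits form small trees, and only some trees are informative.

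**Definition 2.1.** A tree is *maskable* if there are jointly distributed vertex sets $G,G'$ such that no edge lies inside $G\cap G'$, while each set, taken alone, contains every vertex independently with probability $\alpha$. Let $\kappa(\varepsilon)$ be the fewest edges in a tree that is not maskable.

Thinning both sets preserves this property, so $\kappa$ is nondecreasing. Maskability is a finite linear feasibility problem.

**Proposition 2.3.** *Always $\kappa(\varepsilon)\le2r(\varepsilon)+1$. Equality holds on $(0,\varepsilon_1)\cup[1/3,\varepsilon_2)\cup[0.45,1/2)$. As $\varepsilon\to1/2$,*
$$\kappa(\varepsilon)\sim2r(\varepsilon)\sim\frac{\ln(1/\delta)}{2\delta^2}.$$

**Proposition 2.4.** *Suppose $\varepsilon$ is not a jump of $\kappa$. With access to the prompts, the number of calls necessary and sufficient to recover $\sigma$ with probability $2/3$ against every ranker is*
$$\Theta\bigl(n^{1-1/\kappa}\log^{1/\kappa}n\bigr).$$
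*For every $\varepsilon>\varepsilon_0$, even deterministic memoryless rankers require $\Omega(n^{2/3})$ calls.*

*Proof sketch.* For a fixed pair of items, each call draws an edge between their slots. About $m^\kappa/n^{\kappa-1}$ trees with $\kappa$ edges appear. A large multiple of $\log n$ unmaskable trees reveals the pair's order. If the expected count is a small multiple of $\log n$, some adjacent pair has none. ∎

Pinning creates the informative trees directly.

**Proposition 2.5.** *For every $\varepsilon\in(0,1/2)$, pinned shuffles recover $\sigma$ with probability $1-o(1)$ from $O(\log n)$ calls. Every choice of prompts needs $\Omega(\log n)$ calls to succeed with probability $2/3$. If $2\ell\ge n-1$, no number of calls distinguishes $\sigma$ from its reverse.*

Appendix A gives complete proofs.

## 3 Sensitivity Analyses

**Short lists.** Table 2 evaluates Proposition 2.2 for twenty items, the size of the single-call reranking experiments of Tang et al.

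| Lost slots | 0–5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| Minimax displacement | 0 | 1 | 3 | 6 | 9 |

*Table 2: Exact values of $r_{20,\ell}$.*

**Long lists.** At $\varepsilon=0.29$, logarithmically many independent shuffles give the exact ranking. At $\varepsilon=0.30$, they give every rank to within one place, but removing that last error takes $\Theta(n^{2/3}\log^{1/3}n)$ calls. At $\varepsilon=0.34$, exact recovery takes $\Theta(n^{4/5}\log^{1/5}n)$ calls. Pinned batches of three and five calls, respectively, restore the logarithmic cost.

## 4 Related Work and Future Directions

Besides Tang et al., the closest work is that of Chakraborty et al. (2021). They recover a permutation from $O(\log n)$ copies in which each item moves, with probability $\varepsilon<1/40$, to a random place. Both analyses of exact recovery rest on correct pairwise majorities. We allow arbitrary destinations and treat the range in which those majorities are wrong.

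Goibert et al. (2023) study the breakdown of consensus rankings when a distribution over whole rankings is perturbed. Our corruption affects some items of every ranking, like the cellwise contamination of Alqallaf et al. (2009). Yuan and Yuan (2026) compare structured sets of prompt orders by how well they reproduce the average over all orders. In our setting, that average can itself be misleading.

Several of our ideas have classical sources. The constant $1-1/\sqrt2$ is the breakdown point of the Theil–Sen estimator, and Siegel (1982) raised it to $1/2$ by nesting medians. Panels adapt his idea. The closeness of any two plausible sets follows the sparse–dense argument of Feder et al. (2003). The scale $n^{1-1/\kappa}$ is the threshold for trees in a random graph (Erdős and Rényi, 1960).

Two questions remain open. We have not proved $\kappa=2r+1$ outside the ranges in Proposition 2.3, although Proposition 2.4 does not depend on this identity. For memoryless rankers, our bounds match up to $\log^{1/3}n$ on $(\varepsilon_0,\varepsilon_1)$, but we do not know the exponent beyond that range.

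## 5 Conclusions

Shuffling and aggregating can tolerate the loss of any fixed fraction below half of the prompt. PSC tolerates 29.3%. Past that point, a better aggregator reduces the rank error to an exactly known constant, using the prompts removes it at polynomial cost, and pinning removes it at logarithmic cost.

## Limitations

Our results concern the worst case, and we ran no LLM experiments. Real models also make mistakes among the items they read well. The constants grow as $\varepsilon$ approaches $1/2$ or a threshold, so we make no claim of improvement at a budget of twenty calls. The general lower bound in Proposition 2.4 uses a ranker that coordinates its errors across calls. All other lower bounds use memoryless rankers.

## References

- N. Alon and J. Spencer. 2016. *The Probabilistic Method*, 4th edition. Wiley.
- F. Alqallaf, S. Van Aelst, V. Yohai, and R. Zamar. 2009. Propagation of outliers in multivariate data. *Annals of Statistics*.
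- D. Chakraborty, D. Das, and R. Krauthgamer. 2021. Approximating the median under the Ulam metric. *SODA*.
- P. Erdős and A. Rényi. 1960. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*
- T. Feder, P. Hell, S. Klein, and R. Motwani. 2003. List partitions. *SIAM Journal on Discrete Mathematics*.
- M. Goibert, C. Calauzènes, E. Irurozki, and S. Clémençon. 2023. Robust consensus in ranking data analysis: Definitions, properties and computational issues. arXiv:2303.12878.
- J. Kemeny. 1959. Mathematics without numbers. *Daedalus*.
- N. Liu et al. 2024. Lost in the middle: How language models use long contexts. *TACL*.
- A. Siegel. 1982. Robust regression using repeated medians. *Biometrika*.
- R. Tang, X. Zhang, X. Ma, J. Lin, and F. Ture. 2024. Found in the middle: Permutation self-consistency improves listwise ranking in large language models. *NAACL*.
- W. Yuan and X. Yuan. 2026. The rotation blind spot: Why LLM order averaging needs reversal. arXiv:2611.40896.

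## A Proofs of Propositions

**Lemma A.1.** *If rankings $\sigma,\sigma'$ agree on $S\cap S'$, some ranking agrees with $\sigma$ on $S$ and with $\sigma'$ on $S'$.*

*Proof.* List $S\cap S'$ in its common order. In each gap, including the two ends, insert the items of $S\setminus S'$ that $\sigma$ puts there, in $\sigma$ order. Follow them by the items of $S'\setminus S$ that $\sigma'$ puts there, in $\sigma'$ order. Append all remaining items. ∎

### A.1 Proof of Proposition 2.1

A ranking that agrees with a strict majority on every pair minimizes each term of the Kemeny objective, so it is the unique optimum.

(a) Each pair is read with probability $\alpha^2+o(1)>1/2$, independently across calls. Hoeffding's inequality and a union bound over pairs finish the proof.

(b) Cut $\sigma$ into $b$ consecutive blocks of nearly equal size. In each call, the ranker draws $J$ uniformly from $\{1,\dots,b-1\}$. It lists the lost items of blocks $J+1,\dots,b$, then the read items, then the lost items of blocks $1,\dots,J$. Within each lost group, it reverses the order of the blocks and keeps the order inside each block.

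Up to $o(1)$, a pair in one block is ordered correctly with probability $\alpha^2+\varepsilon^2+\alpha\varepsilon>1/2$. For a pair in blocks $i<i'$, that probability is
$$\alpha^2+\alpha\varepsilon\,\frac{(i-1)+(b-i')}{b-1}\le\alpha-\frac{\alpha\varepsilon}{b-1}<\frac12.$$
By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the Kemeny ranking is $\sigma$ with its blocks in reverse order. A fraction $1/b+o(1)$ of its pairs is correct. ∎

### A.2 Proof of Proposition 2.2

**Upper bound.** Consider the event that, for every item $x$ and every panel for $x$, more than half of the calls read both $x$ and most of the panel. It fails with probability at most
$$n^{2r+2}\exp\bigl(-2m(p_r-\tfrac12)^2\bigr)\le1/n.$$
Assume it holds. Then panels of predecessors of $x$ are early and panels of successors are late, so the true predecessor set in any group is plausible.

If $A,A'$ are plausible, then $|A\setminus A'|\le2r$, since a panel inside $A\setminus A'$ would be both early and late. The midpoint estimate therefore errs by at most $r$ in every group. For $r=0$, singleton groups give all ranks exactly.

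For $r\ge1$, suppose we have integer estimates $s$ with displacement at most $\Delta=r2^i$, where $i\ge1$. Fix $x$. Its order relative to $y$ is known whenever $|s(y)-s(x)|>2\Delta$. Every remaining $y\ne x$ has true rank within $3\Delta$ of $s(x)$, so there are at most $6\Delta$ of them.

Split these items into at most $2^{i-1}$ groups of size at most $12r$. The new estimate for $x$ is one, plus the number of known predecessors, plus the sum of the group estimates. Its error is at most $r2^{i-1}=\Delta/2$.

Start from $s\equiv1$ with $n\le\Delta<2n$, and repeat until $\Delta=r$. Each item uses $O(n)$ groups over all rounds, and exhaustive search handles a group in time $2^{O(r)}m$.

**Lower bound.** Assume $r\ge1$ and put $a=1-\ell/n$. Fix an item $x$ and a list $R$ of $2r$ others. Let
$$\sigma=(x,R,\text{rest}),\qquad\sigma'=(R,x,\text{rest}).$$
The set $S$ of read items is a uniform $(n-\ell)$-set. For $A\subseteq R$,
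$$w(A):=\mathbb P(x\in S,\ S\cap R=A)=\binom{n-1-2r}{\ell-2r+|A|}\Big/\binom n\ell.$$
Since $\ell-r\le(n-1-2r)/2$, we have $w(A)\ge w(R\setminus A)$ whenever $|A|\ge r$. Hence
$$q:=\sum_A\min\{w(A),w(R\setminus A)\}=2\sum_{|A|<r}w(A)+\sum_{|A|=r}w(A)=2(a-p_{r-1}).$$
The last equality follows by deleting a uniformly random member of $R$. Minimality of $r$ gives $q\ge2a-1$.

Couple two uniform $(n-\ell)$-sets $S,S'$ as follows. For each $A$, give mass $\min\{w(A),w(R\setminus A)\}$ to the event that both contain $x$, with $S\cap R=A$ and $S'\cap R=R\setminus A$. On each side, the unused mass of sets containing $x$ is $a-q\le1-a$. Match it to sets on the other side that omit $x$. Match the remaining sets, all of which omit $x$, arbitrarily.

The intersection $S\cap S'$ never contains both $x$ and a member of $R$. Lemma A.1 thus gives an output valid for both $(\sigma,S)$ and $(\sigma',S')$. Under either truth, the ranker samples the partner of its read set from the coupling and returns this output.

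The two rankers are memoryless and have the same output law. Item $x$ has rank $1$ under one truth and $2r+1$ under the other, and no estimate is at distance less than $r$ from both. ∎

### A.3 Proof of Proposition 2.3

**Stars.** In a star with $2r+1$ leaves, each of $G,G'$ contains the center and most leaves with probability above $1/2$. Both do so with positive probability, and then they share an edge. Thus $\kappa\le2r+1$.

**Two edges.** At $\varepsilon_0$ we have $\alpha^2=1/2$. Label an edge $1$ if it lies inside $G$ and $0$ otherwise. A single label is fair. On a two-edge path,
$$\mathbb P(00)=1-2\alpha^2+\alpha^3=\mathbb P(11),\qquad\mathbb P(01)=\mathbb P(10).\tag{2}$$
We can therefore couple $G,G'$ to have complementary labels. Hence $\kappa\ge3$ for $\varepsilon\ge\varepsilon_0$, which proves equality on $(0,\varepsilon_1)$.

**Binomial estimates.** From now on $r\ge1$. Put $\eta=\delta/\alpha$ and $\xi=4\alpha\varepsilon=1-4\delta^2$. Deleting a random voter shows that $e_{2i}=e_{2i-1}$. Adding a voter to $2i$ others matters only in a tie, so $e_{2i}-e_{2i+1}=\delta\binom{2i}{i}(\alpha\varepsilon)^i$. Together with (1), this gives
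$$e_{2i}=\delta\sum_{l\ge i}\binom{2l}{l}(\alpha\varepsilon)^l,\qquad e_{j+2}\le\xi e_j,\qquad e_{2r+1}<\eta\le e_{2r}.\tag{3}$$

In particular $\eta\le\xi^r/2$, so $r\le\ln(1/\delta)/(4\delta^2)$. For the reverse bound, keep the first $\lceil\delta^{-2}\rceil$ terms of the series for $e_{2r+2}=e_{2r+1}$ and use $\binom{2l}{l}\ge4^l/(2\sqrt l)$. This gives $\xi^r=O(\delta\sqrt{\ln(1/\delta)})$ with an absolute constant as $\delta\to0$. Thus $r\sim\ln(1/\delta)/(4\delta^2)$.

**A criterion for masking.** Let $P_j$ and $Q_j$ be the laws of $j$ independent bits with means $\alpha$ and $\varepsilon$, respectively. Then $\sum_z\min(P_j,Q_j)=2e_j$.

Let $K_j$ consist of the pairs $(a,a')\in[0,1]^2$ for which some randomized test $\phi:\{0,1\}^j\to[0,1]$ satisfies $\mathbb E_{P_j}\phi\ge a$ and $\mathbb E_{Q_j}(1-\phi)\ge a'$. This set is convex and contains $(0,0)$, $(1,0)$, $(0,1)$, and $(1-e_j,1-e_j)$.

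We claim that every tree with at most $2r$ edges is maskable if, for each $0\le j<r$, some probability law $\nu_j$ on $\{0,1\}^j$ satisfies
$$\left(\frac{\alpha P_j(z)}{\nu_j(z)},\ \frac{\alpha Q_j(z)}{\nu_j(z)}\right)\in K_{j+1}\quad\text{for all }z.\tag{4}$$

Root the tree at a centroid, so that each non-root subtree has at most $r$ vertices. We construct two experiments, each with independently read vertices and with binary edge labels. Edges with both ends read must have label $1$ in the first experiment and $0$ in the second.

Working upward, we give each subtree a *transcript* that includes its labels and has the same law in both experiments. For a non-root vertex with $j$ proper descendants, we also maintain the following invariant: given any transcript, its two conditional probabilities of being read form a point of $K_{j+1}$.

Consider a vertex $v$ with $j$ proper descendants. Run the constructions for its children independently and condition on their transcripts $h$. If the subtree of child $i$ has $j_i$ vertices, the invariant supplies a test $\phi_i$ on $j_i$ bits, where $\sum_ij_i=j$.

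We can then draw conditionally independent labels $y_i$ for the edges from $v$ to its children. In the first experiment, $y_i$ has mean $\mathbb E_{P_{j_i}}\phi_i$ and equals $1$ whenever the child is read. In the second, it has mean $\mathbb E_{Q_{j_i}}\phi_i$ and equals $0$ whenever the child is read.

Given $h$, the vector $y$ is distributed as the result of applying these tests to disjoint blocks of a vector $Z$, with law $P_j$ or $Q_j$ respectively. Sample $Z$ from its conditional law given $(h,y)$.

Now let $v$ be read independently with probability $\alpha$. If it is read, keep $(Z,y)$. If it is lost, its edges are unconstrained. Redraw $Z$ from $(\nu_j-\alpha P_j)/\varepsilon$ or $(\nu_j-\alpha Q_j)/\varepsilon$, respectively, and redraw $y$ by applying the tests. These are probability laws by (4).

The transcript $(h,Z,y)$ now has the same law in both experiments. The conditional probabilities that $v$ is read are exactly those in (4), so the invariant holds.

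At the root, we need only a law $\nu_j\ge\alpha\max(P_j,Q_j)$. It exists because the right side has mass $2\alpha(1-e_j)\le2\alpha(1-\eta)=1$, by (3) and $j\le2r$. Finally, couple the experiments so that their transcripts coincide. An edge read in both would have both labels. This proves the claim.

**Checking the criterion.** For $j=0$, (4) says that $(\alpha,\alpha)\in K_1$, which holds.

For $j=1$, take $\nu_1$ uniform. The required points are $(2\alpha^2,2\alpha\varepsilon)$ and its mirror image. When $\varepsilon\ge1/3$, they lie on the segment between $(\alpha^2,1-\varepsilon^2)$ and $(1-\varepsilon^2,\alpha^2)$, which the AND and OR tests attain. This settles $[1/3,\varepsilon_2)$, where $r=2$.

Now let $\varepsilon\ge0.45$ and $2\le j<r$. By convexity, (4) holds if
$$\nu_j\ge\alpha\left(|P_j-Q_j|+\frac{\min(P_j,Q_j)}{1-e_{j+1}}\right).$$
The right side has mass $2\alpha\bigl(1-e_j\frac{1-2e_{j+1}}{1-e_{j+1}}\bigr)$. Since $e_j\ge e_{j+1}$, it suffices to show that $f(e_{j+1})\ge\eta$ for the concave function $f(u)=u(1-2u)/(1-u)$.

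Here $\eta\le1/11$ and $\xi\ge0.99$. Cauchy–Schwarz and (3) give
$$\xi^{2r+1}=\Bigl(\sum_z\sqrt{P_{2r+1}Q_{2r+1}}\Bigr)^2\le4e_{2r+1}(1-e_{2r+1})\le\frac{40}{121}.$$
Therefore $\xi^{\lfloor r/2\rfloor}\le(\xi^{2r+1}/\xi^3)^{1/4}<1/1.3$. Since $\eta\le e_{2r}\le\xi^{\lfloor r/2\rfloor}e_r$, we obtain $1.3\eta\le e_r\le e_{j+1}\le e_3$.

It remains to check the two endpoints. First, $f(1.3\eta)\ge\eta$ because $2.08\eta\le0.3$. Second, with $t=1-2e_3=3\delta-4\delta^3$,
$$f(e_3)=\frac{t(1-t)}{1+t}\ge2.99\,\delta\cdot\frac{0.85}{1.15}>2\delta\ge\eta.$$
Concavity completes the proof. ∎

### A.4 Proof of Proposition 2.4

The *slot graph* of items $x,y$ has one edge per call, joining their two slots. Label that edge $1$ if the output puts $x$ before $y$, and $0$ otherwise.

**Upper bound.** Fix an unmaskable tree $T$ with $\kappa$ edges, and let $\mu$ be the product law in Definition 2.1. Call two vertex sets *compatible* if their intersection contains no edge. For a family $\mathcal A$, let $\mathcal N(\mathcal A)$ consist of the sets compatible with some member of $\mathcal A$.

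The weighted Hall theorem states that a coupling supported on compatible pairs exists if and only if $\mu(\mathcal A)\le\mu(\mathcal N(\mathcal A))$ for every $\mathcal A$. Choose an $\mathcal A$ that violates this inequality.

A labeled copy of $T$ *passes* if, for some $A\in\mathcal A$, all edges inside $A$ have label $1$. If $x$ truly precedes $y$, the copy passes whenever its read set belongs to $\mathcal A$. If $y$ precedes $x$, all edges inside the read set have label $0$, so the copy passes only if that set belongs to $\mathcal N(\mathcal A)$.

We next find many disjoint copies. Let $m=\lceil Cn^{1-1/\kappa}\ln^{1/\kappa}n\rceil$ and $\lambda=\lfloor m/\kappa\rfloor/n=o(1)$. Build $T$ one leaf at a time, using $\lambda n$ fresh calls per stage. At stage $j$, we seek $N_j=\lceil n(\lambda/8)^j\rceil$ disjoint partial copies, with $N_0=n$.

In the first stage, a call succeeds if both of its slots are previously unseen. In later stages, it succeeds if $x$ occupies the attachment vertex of a copy not yet extended and $y$ occupies an unseen slot. Until the target is reached, each call of stage $j$ succeeds with conditional probability at least $N_{j-1}/(4n)$. By Chernoff's bound, the stage fails with probability at most $\exp(-n(\lambda/8)^j/4)$.

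Thus, for any constant $C'$, a large enough $C$ yields $N=\lceil C'\ln n\rceil$ disjoint copies with probability $1-O(n^{-3})$.

The selection uses only the pattern of coincidences among slots. The vertices of the first $N$ copies are therefore a uniform sequence of distinct slots. As $N=O(\log n)$, their law is at most twice that of independent uniform slots.

Declare that $x$ precedes $y$ if the fraction of passing copies exceeds the midpoint of $\mu(\mathcal A)$ and $\mu(\mathcal N(\mathcal A))$. Hoeffding's inequality, applied to the read sets, bounds the error by $O(n^{-3})$ for large $C'$. A union bound over pairs recovers $\sigma$.

**Lower bound.** The case $\kappa=1$ follows from Appendix A.5. Let $\kappa\ge2$ and $m\le cn^{1-1/\kappa}\ln^{1/\kappa}n$.

Expose the slot graphs of the pairs $(2i-1,2i)$ in turn, for $i\le n/4$. Given the earlier graphs, the edges of the next one are independent, and each is uniform on the pairs from a set of at least $n/2$ slots.

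Consider two kinds of bad event. A specified set of $\kappa$ calls forms a tree with probability $O(n^{1-\kappa})$. A specified set of $j$ calls, $2\le j\le\kappa$, forms a cycle with probability $O(n^{-j})$. If no bad event occurs, every component is a tree with fewer than $\kappa$ edges, and we call the pair *hidden*.

We use the following form of the local lemma (Alon and Spencer, 2016, Lemma 5.1.1). If bad events have probabilities $p_E<1/2$, and $\prod_F(1-2p_F)\ge1/2$ over the dependency neighbors $F$ of each event, then all are avoided with probability at least $\prod_E(1-2p_E)$.

The bad events involving any one call have total probability $O((m/n)^{\kappa-1}+1/n)=o(1)$, so the lemma applies. Each pair is hidden with conditional probability at least
$$\exp\bigl(-O(m^\kappa/n^{\kappa-1})-o(1)\bigr)\ge n^{-1/2}$$
for small $c$. With probability $1-o(1)$, a hidden pair exists. Select the first.

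Draw $\sigma$ from the identity by swapping each of the exposed pairs according to an independent fair bit. Choose $\varepsilon'<\varepsilon$ with $\kappa(\varepsilon')=\kappa(\varepsilon)$. Mask the components of the selected graph independently at $\varepsilon'$, including its isolated vertices. This gives slot sets $G^0,G^1$ that share no edge.

Let the read slots be $G^\beta$, where $\beta$ is the bit of the selected pair. The ranker lists this pair in order $0$ when its edge lies inside $G^0$, and in order $1$ otherwise. It makes no other errors. These outputs are valid for both values of $\beta$ and do not depend on $\beta$. If no pair is hidden, draw the read slots from the same product law and answer correctly. Every aggregator succeeds with probability at most $1/2+o(1)$.

Given $\sigma$ and the prompts, the read slots always have the same product law. They are therefore independent of the prompts and may be regarded as drawn first. At most $\ell$ slots are lost with probability $1-o(1)$. Averaging gives a fixed truth, lost set, and ranker for which the success probability is below $2/3$.

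**Memoryless rankers.** Lose each slot independently with probability $\varepsilon_0$. Let the truth be the identity, with items $1,2$ swapped according to a fair bit. The ranker answers correctly, except that it reverses these two items whenever either is lost.

Let $m\le cn^{2/3}$ with $c$ small. By a union bound over the bad events above for $\kappa=3$, with probability at least $3/4$ every component of their slot graph is a tree with at most two edges. On that event, (2) shows that the labels have the same law under both truths. The success probability is at most $5/8$, and the same averaging applies. ∎

### A.5 Proof of Proposition 2.5

**Upper bound.** Fix a pair and a batch. With probability $1/2$, exactly one member is pinned. In that case, with probability $1-o(1)$, at least $n/3$ items are unpinned and the other member visits $2r+1$ distinct slots. By symmetry, these slots and the pinned slot then form a uniform sequence of distinct slots.

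The batch votes correctly if the pinned slot and most of the visited slots are read. Score a correct vote $+1$, an incorrect vote $-1$, and an abstention $0$. The score is bounded below by a variable in $\{-1,0,1\}$ that depends only on the batch's pins and prompts and has mean
$$\alpha(1-e_{2r+1})-\tfrac12-o(1).$$
By (1), this mean is bounded away from zero. The variables are independent across batches, so Hoeffding's inequality and a union bound show that $O(\log n)$ batches order every pair correctly.

**Lower bound.** Fix any $m\le c\ln n$ prompts. Each item visits at most $m$ slots, and each slot holds at most $m$ items. We can thus greedily choose $\Omega(n/m^2)$ even-numbered items whose sets of visited slots are disjoint.

Lose each slot independently with probability $\varepsilon/2$. Each chosen item is never read with probability at least $(\varepsilon/2)^m\ge n^{-1/2}$, independently of the others, for small $c$. With probability $1-o(1)$, some chosen item is never read and at most $\ell$ slots are lost.

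Draw $\sigma$ by swapping each pair $(2i-1,2i)$ according to an independent fair bit. The ranker answers correctly, except that it lists such a pair in numerical order whenever either member is lost. The bit of a pair with a never-read member does not affect the outputs. Even given the lost set, an aggregator succeeds with probability at most $1/2+o(1)$. This bound is uniform over prompts, so it also covers random choices of prompts.

**Impossibility.** If $2\ell\ge n-1$, choose two sets of $n-\ell$ slots with at most one slot in common. For every prompt, Lemma A.1 gives an output that agrees with $\sigma$ on the items in the first set and with the reverse of $\sigma$ on those in the second. One deterministic memoryless ranker is therefore valid under both truths. ∎
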